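# A POLYNOMIAL-FREE PROOF OF THE CONVERGENCE BOUND FOR AUGMENTED LSQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baglama, Reichel, and Richmond bounded the residual error of LSQR when the Krylov subspace is augmented with the exact singular vectors for the $k$ smallest singular values of a matrix of full column rank. This paper proves their bound, with the same rate and constant, without polynomial approximation. The proof changes every other sign in a sum of orthogonal vectors and applies the Pythagorean theorem. A short proof is also given of their result that the LSQR and harmonic Ritz residual vectors are parallel when the bidiagonal matrix is unreduced. Exact arithmetic is assumed throughout.

**Key words.** least-squares approximation, LSQR, Krylov subspace, augmentation, conjugate gradient method, harmonic Ritz vector

**AMS subject classifications.** 65F10, 65F20, 15A18

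## 1. Introduction.

This paper is concerned with the least-squares (LS) problem

$$\min_{x\in\mathbb{R}^n}\|Ax-b\|, \tag{1.1}$$

in which $A\in\mathbb{R}^{\ell\times n}$ has rank $n$, $b\in\mathbb{R}^\ell$, and the norm is Euclidean. Write $x^+$ for the solution and $r^+=b-Ax^+$ for its residual, so that $A^Tr^+=0$. An initial approximation $x_0$ is given, with residual $r_0=b-Ax_0$. The symbols $\mathcal{R}$ and $\mathcal{N}$ stand for range and null space, and the singular values of $A$ are numbered so that $0<\sigma_1\le\cdots\le\sigma_n$.

Step $j$ of the LSQR method of Paige and Saunders [14] minimizes $\|Ax-b\|$ over $x_0+\mathcal{K}_j$, where

$$\mathcal{K}_j=\mathrm{span}\{A^Tr_0,\ (A^TA)A^Tr_0,\ \ldots,\ (A^TA)^{j-1}A^Tr_0\},\qquad \mathcal{K}_0=\{0\}.$$

Following the work of Morgan [12, 13] on GMRES, Baglama, Reichel, and Richmond [2] enlarge this subspace. Their main convergence result, [2, Theorem 2.1], concerns augmentation of $\mathcal{K}_{m-k}$ by the right singular vectors for $\sigma_1,\ldots,\sigma_k$. It states that the resulting residual $r_m$ satisfies

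$$\|r_m-r^+\|\le 2\rho^{\,m-k}\|r_0-r^+\|,\qquad \rho=\frac{\sigma_n-\sigma_{k+1}}{\sigma_n+\sigma_{k+1}}. \tag{1.2}$$

For $k=0$ this is the classical bound for the conjugate gradient (CG) method applied to the normal equations; see, e.g., [3, 5]. The counterpart for deflated CG is discussed in [10] and references therein.

The earlier proofs of (1.2) known to us, including the one in [2], pass through approximation theory. They represent the residual by a matrix polynomial and expand in singular vectors, which leads to a scalar problem on $[\sigma_{k+1}^2,\sigma_n^2]$. They then introduce the Chebyshev polynomials, bound them on $[-1,1]$, transplant them to the spectral interval, and evaluate them at an exterior point. Such a proof is very short when the Chebyshev estimate is quoted, but that estimate is the source of both the rate and the constant.

CG has also been analyzed without polynomials; see, e.g., [4, 6, 7, 11]. Let $k=0$ and $\kappa=\sigma_n/\sigma_1$. A short orthogonality argument in the notes of Chewi [4, Theorem 5.4] shows that the squared error is halved in about $4\kappa$ steps. Karimi and Vavasis [11] bound the squared error by a potential that decreases by the factor $1-1/\kappa$ per step. These arguments are the closest to ours in spirit. Neither gives (1.2), for which the corresponding factor is $\rho^2\approx 1-4/\kappa$.

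Section 2 shows that orthogonality suffices for the full bound, so that the approximation problem can be dropped altogether. The proof compares two vectors whose images under $A^T$ have the same length. It uses the normal equations, the Pythagorean theorem, and the factorization of a difference of squares, and it quotes no convergence estimate. We are not aware of an earlier occurrence of this argument. Section 3 treats [2, Theorem 5.1], the result on parallel residual vectors on which the algorithm in [2] is built. There we only shorten a known argument. The perturbation estimate [2, Theorem 2.2] is not considered. Section 4 concludes the paper.

## 2. Convergence of LSQR with augmentation by singular vectors.

Let $u_1,\ldots,u_n$ and $v_1,\ldots,v_n$ be orthonormal left and right singular vectors, so that $Av_i=\sigma_iu_i$ and $A^Tu_i=\sigma_iv_i$. Fix $0\le k<n$ and define the nested subspaces

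$$\mathcal{S}_j=\mathrm{span}\{v_1,\ldots,v_k\}+\mathcal{K}_j,\qquad j=0,1,\ldots.$$

The subspace $\mathcal{S}_{m-k}$ is denoted by $\mathcal{K}_m(A^TA,v_1,\ldots,v_k,p_1)$ in [2]. Since the $v_i$ are eigenvectors of $A^TA$,

$$A^Tr_0+A^TA\,\mathcal{S}_j\subset\mathcal{S}_{j+1}. \tag{2.1}$$

THEOREM 2.1. *Let $A$ have full column rank, let $0\le k<n$ and $d=m-k\ge0$, and let $\rho$ be given by (1.2). If $x_m$ minimizes $\|Ax-b\|$ over $x_0+\mathcal{S}_d$ and $r_m=b-Ax_m$, then*

$$\|r_m-r^+\|\le\frac{2\rho^{d}}{1+\rho^{2d}}\,\|r_0-r^+\|, \tag{2.2}$$

*where $\rho^0=1$. In particular, (1.2) holds.*

*Proof.* For $0\le j\le d$, let $r^++z_j$ be the residual of the minimizer over $x_0+\mathcal{S}_j$. Thus $z_d=r_m-r^+$. The normal equations and $A^Tr^+=0$ give

$$z_j\in r_0-r^++A\mathcal{S}_j,\qquad z_j\perp A\mathcal{S}_j. \tag{2.3}$$

Hence $\|z_0\|\le\|r_0-r^+\|$. This settles the case $d=0$, so let $d\ge1$.

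*Two orthogonal families.* Put $h_j=z_j-z_{j+1}$ for $j<d$, and $h_d=z_d$. For $i<j\le d$, it follows from (2.1) and (2.3) that

$$A^Tz_i\in\mathcal{S}_j,\quad A^Tz_j\perp\mathcal{S}_j,\qquad\text{and}\qquad h_i\in A\mathcal{S}_j,\quad h_j\perp A\mathcal{S}_j .$$

So the vectors $A^Tz_j$ are mutually orthogonal, and so are the vectors $h_j$.

*A change of signs.* Let $s_{-1}=s_0=0$ and let $s_1,\ldots,s_{d+1}$ be any real numbers. Collecting the coefficient of each $z_j$ shows that

$$\begin{aligned}
w&:=\sum_{j=0}^d(s_{j+1}+s_j)\,h_j&&=\sum_{j=0}^d(s_{j+1}-s_{j-1})\,z_j,\\
\tilde w&:=\sum_{j=0}^d(-1)^j(s_{j+1}-s_j)\,h_j&&=\sum_{j=0}^d(-1)^j(s_{j+1}-s_{j-1})\,z_j .
\end{aligned}$$

The sums on the right differ only in signs, and the $A^Tz_j$ are orthogonal. Therefore $\|A^Tw\|=\|A^T\tilde w\|$. Every $z_j$ lies in $\mathcal{R}(A)$ and is orthogonal to $A\mathcal{S}_0$, so $w\in\mathrm{span}\{u_{k+1},\ldots,u_n\}$. Consequently,

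$$\sigma_{k+1}\|w\|\le\|A^Tw\|=\|A^T\tilde w\|\le\sigma_n\|\tilde w\|,\qquad\text{i.e.,}\qquad(1-\rho)\|w\|\le(1+\rho)\|\tilde w\|. \tag{2.4}$$

Suppose that $\rho>0$. Square the last inequality and expand both norms in the orthogonal vectors $h_j$. Since

$$(1+\rho)^2(t-s)^2-(1-\rho)^2(t+s)^2=4\rho\,(t-\rho s)(t-\rho^{-1}s),$$

we obtain

$$\sum_{j=0}^d(s_{j+1}-\rho s_j)(s_{j+1}-\rho^{-1}s_j)\,\|h_j\|^2\ge0. \tag{2.5}$$

*The weights.* Take

$$s_j=\tfrac12(\rho^{-j}-\rho^{j})\quad(0\le j\le d),\qquad s_{d+1}=\tfrac12(\rho^{-1}+\rho)\,s_d .$$

The two factors in (2.5) are $\rho^{-j}s_1$ and $\rho^{j}s_1$ when $j<d$. They are $s_1s_d$ and $-s_1s_d$ when $j=d$. Division by $s_1^2>0$ leaves

$$s_d^2\,\|z_d\|^2\le\sum_{j=0}^{d-1}\|h_j\|^2=\|z_0\|^2-\|z_d\|^2,$$

where the equality holds because $z_0=h_0+\cdots+h_d$. As $1+s_d^2=\frac14(\rho^{-d}+\rho^d)^2$ and $\|z_0\|\le\|r_0-r^+\|$, this proves (2.2).

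If $\rho=0$, then the last inequality in (2.4) remains true with $\rho$ replaced by any number in $(0,1)$. Hence so does (2.2), and we let that number tend to zero. □

The weights can be read off from (2.5). We make the first $d$ coefficients equal, so that the Pythagorean theorem sums these terms. We then make the last coefficient as negative as possible, by placing $s_{d+1}$ midway between $\rho s_d$ and $\rho^{-1}s_d$. The resulting factor in (2.2) is exactly the one that the Chebyshev argument produces before the term $\rho^{2d}$ is discarded, so nothing is lost by avoiding polynomials.

The ingredients of the proof have classical antecedents. The two orthogonal families are the orthogonal residuals and conjugate steps of Hestenes and Stiefel [9]. Sign changes were used by Forsythe and Straus [8] to study condition numbers under diagonal scaling. Deducing decay from a quadratic inequality by inserting exponential weights is familiar from the work of Agmon [1]. For $k=0$ and $d=1$, inequality (2.2) is the Kantorovich bound for steepest descent.

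*Example 2.1.* Let $A=\mathrm{diag}[1,\sqrt5,3]$, $b=[b_1,b_2,b_3]^T=[\sqrt{765},\sqrt{306},\sqrt{85}]^T$, $x_0=0$, $k=0$, and $d=2$. Then $\rho=1/2$ and

$$z_0=b,\qquad z_1=\tfrac45[b_1,0,-b_3]^T,\qquad z_2=\tfrac8{17}[b_1,-b_2,b_3]^T .$$

The squared norms of $h_0,h_1,h_2$ are $612$, $288$, $256$, and the weights $s_1,s_2,s_3$ are $3/4$, $15/8$, $75/32$. This gives $\|w\|^2=9\cdot765$ and $\|\tilde w\|^2=765$. Equality therefore holds in (2.4). It also holds in (2.2), where the factor is $8/17$. □

The proof applies to rank-deficient LS problems as well. One lets $x^+$ be any LS solution, lists only the positive singular values, and replaces the index $n$ by the rank of $A$.

## 3. The LSQR and harmonic Ritz residual vectors.

Consider a partial Golub–Kahan bidiagonalization

$$AP_m=Q_{m+1}B_{m+1,m},\qquad A^TQ_m=P_mB_m^T,\qquad B_{m+1,m}=\begin{bmatrix}B_m\\ \beta_{m+1}e_m^T\end{bmatrix}. \tag{3.1}$$

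Here $P_m$ and $Q_{m+1}=[Q_m,\ q_{m+1}]$ have orthonormal columns, $B_{m+1,m}$ is lower bidiagonal, and $e_m$ is the last column of the identity matrix of order $m$. The matrix $B_{m+1,m}$ is called unreduced if its diagonal and subdiagonal entries are nonzero. In that case $B_m$ is nonsingular.

Restarted LSQR, as defined in [2], begins with a residual of the form $Q_{m+1}f$ and computes a minimizer $y_m$ of $\|f-B_{m+1,m}y\|$. The vectors compared in [2, Theorem 5.1] are

$$r_m^{\rm lsqr}=Q_{m+1}(f-B_{m+1,m}y_m),\qquad r_m^{\rm harm}=Q_{m+1}\begin{bmatrix}-\beta_{m+1}B_m^{-T}e_m\\1\end{bmatrix}.$$

THEOREM 3.1. *Let $B_{m+1,m}$ be unreduced, and let $\tilde u_{m+1}$ be a unit vector in $\mathcal{N}(B_{m+1,m}^T)$. Then*

$$r_m^{\rm lsqr}=(q_{m+1}^Tr_m^{\rm lsqr})\,r_m^{\rm harm},$$

*and both residual vectors are multiples of $Q_{m+1}\tilde u_{m+1}$.*

*Proof.* Let $t\in\mathbb{R}^{m+1}$ have leading part $t'\in\mathbb{R}^m$ and last entry $\tau$. The equation $B_{m+1,m}^Tt=0$ reads $B_m^Tt'=-\tau\beta_{m+1}e_m$. Hence

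$$B_{m+1,m}^Tt=0\quad\Longrightarrow\quad Q_{m+1}t=\tau\,r_m^{\rm harm}. \tag{3.2}$$

By the normal equations, (3.2) applies to $t=f-B_{m+1,m}y_m$, for which $\tau=q_{m+1}^Tr_m^{\rm lsqr}$. It also applies to $t=\tilde u_{m+1}$, and then $\tau\neq0$ because $Q_{m+1}\tilde u_{m+1}\ne0$. □

Implication (3.2) also accounts for the name of $r_m^{\rm harm}$. A harmonic Ritz pair $\{\theta,\hat u\}$ of $AA^T$ has $\hat u\in\mathcal{R}(Q_m)$ and a residual $AA^T\hat u-\theta\hat u$ that is orthogonal to $\mathcal{R}(AA^TQ_m)$. By (3.1), this range equals $\mathcal{R}(Q_{m+1}B_{m+1,m})$. The residual therefore has the form $Q_{m+1}t$ with $B_{m+1,m}^Tt=0$, and is a multiple of $r_m^{\rm harm}$.

The parallelism was established for GMRES by Morgan [13]; see also [15], where the normal equations are used. The idea of working in $\mathcal{N}(B_{m+1,m}^T)$ is taken from [2]. The proof above only removes the QR factorization and the dimension count used there.

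## 4. Conclusion.

The convergence bound for LSQR augmented with exact singular vectors follows, with its full rate and constant, from two orthogonality relations and one change of signs. The singular values enter only through (2.4), and no polynomial has to be constructed or estimated. For an unreduced bidiagonalization, the parallelism of the LSQR and harmonic Ritz residual vectors is a direct consequence of the normal equations.
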